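# A short proof of the asymptotic normality of the empirical spectral measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random sample from a bivariate distribution with continuous marginals in the domain of max-attraction of an extreme value distribution. Einmahl, de Haan and Piterbarg proved a functional central limit theorem for the rank-based estimator of the spectral measure. They assumed a continuous density for the limit measure, two bias conditions, and a uniformity condition on a Vapnik-Chervonenkis class. We give a short proof that uses the density assumption and the bias conditions but not the uniformity condition. The ranks are bracketed by finitely many deterministic transformations of the data, each of which produces a nested family of sets. As a result, the only functional limit theorem needed is the one for the univariate uniform tail empirical process.

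*AMS subject classifications.* Primary 62G32, 62G30; secondary 60G70, 60F17.

*Key words and phrases.* Functional central limit theorem, multivariate extremes, ranks, spectral measure, tail empirical process.

## 1 Introduction

The dependence between the extremes of two random variables is summarised by a finite measure on an interval of angles, the spectral measure. A natural estimator counts the large observations in each direction, after the marginals have been standardised by ranks. Ranking makes the observations dependent, and the known derivations of the limit distribution are long. The purpose of this paper is to give a short one. We first recall the setting.

Let $(\mathcal X_i,\mathcal Y_i)$, $i=1,\dots,n$, be i.i.d. with a distribution function $F$ that has continuous marginals $F_1,F_2$. The law $P$ of
$$(X_i,Y_i):=(1-F_1(\mathcal X_i),\,1-F_2(\mathcal Y_i))$$
has uniform marginals. If $F$ is in a domain of max-attraction, there is a measure $\Lambda$ on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ such that
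$$\lim_{t\downarrow0}t^{-1}P(tA)=\Lambda(A)\tag{1}$$
for every Borel set $A$ with $\Lambda(\partial A)=0$ on which $x\wedge y$ is bounded; see de Haan and Resnick (1977). We have $\Lambda(tA)=t\Lambda(A)$, and both marginals of $\Lambda$ are Lebesgue measure on $[0,\infty)$. The distribution function of the spectral measure is
$$\Phi(\theta)=\Lambda(C_\theta),\qquad C_\theta=\{(x,y):x\wedge y\le1,\ y\le x\tan\theta\},\qquad\theta\in[0,\pi/2].$$

Let $n\hat X_i$ be the rank of $X_i$ among $X_1,\dots,X_n$, and define $\hat Y_i$ likewise. For positive numbers $k=k(n)$ with
$$k\to\infty,\qquad k/n\to0,\tag{2}$$
the empirical spectral measure is given by
$$\hat\Phi(\theta)=\frac1k\,\#\Big\{i:\ \frac nk(\hat X_i,\hat Y_i)\in C_\theta\Big\}.$$

The main result of Einmahl, de Haan and Piterbarg (1998), their Theorem 2, is the weak convergence of $\sqrt k(\hat\Phi-\Phi)$ when $\Lambda$ has a continuous density and their Conditions 1, 2a and 2b hold. We shall prove that theorem, on the whole of $[0,\pi/2]$, without Condition 1.

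The original proof views $\hat\Phi(\theta)$ as the empirical measure of a random set. That set is cut into strips and approximated by members of a Vapnik-Chervonenkis (VC) class. The argument then uses a limit theorem for set-indexed local empirical processes and weighted tail quantile processes. Small angles and the corner of $C_\theta$ require separate attention. Einmahl and Segers (2009) extend this method to other norms and to spectral measures with atoms at the endpoints, which we do not consider. Lhaut and Segers (2023) give the most recent proof known to us. They remove the special probability space and obtain an asymptotic expansion, but keep the strips, the VC class and the quantile processes.

None of these devices appears below. Ranking multiplies each coordinate by a random factor close to 1, and we bracket the factors by finitely many deterministic ones. For deterministic factors two things become easy. The perturbed sets are nested in $\theta$, so their empirical process is univariate. And after horizontal slicing their $\Lambda$-measure is a single integral over a bounded interval, which one use of dominated convergence differentiates uniformly in $\theta$.

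Several ingredients are borrowed. Replacing an estimated function by a finite net, and using monotonicity to pass to the net, is the idea of van der Vaart and Wellner (2007, Theorem 2.3 and Section 3.3), who build on Ghoudi and Rémillard (1998). We carry this argument out directly and do not invoke their theorems. Clémençon et al. (2021) enclose the random set between framing sets to obtain concentration bounds. The three-term split in (15) is that of Einmahl, de Haan and Piterbarg, applied here to deterministic sets. Weighted convergence of the marginal processes is known (Einmahl (1997); Lhaut and Segers (2023, Proposition 2)), and we include the few lines it takes. Our contribution is the choice of brackets and the resulting reduction to one dimension.

Section 2 states the theorem and Section 3 proves it.

## 2 Main Results

We start from a probability measure $P$ on $[0,1]^2$ with uniform marginals that satisfies (1). We assume that $\Lambda$ has a density $\lambda$ which is continuous on $[0,\infty)^2\setminus\{(0,0)\}$. In particular $\Lambda$ has no mass on the lines at infinity, and $\lambda(tx,ty)=\lambda(x,y)/t$.

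Let $W_\Lambda$ be the centred Gaussian process with $\mathrm E\,W_\Lambda(A)W_\Lambda(A')=\Lambda(A\cap A')$, and put
$$W_1(x)=W_\Lambda([0,x]\times[0,\infty]),\qquad W_2(y)=W_\Lambda([0,\infty]\times[0,y]).$$
Continuous versions of one-parameter processes are understood. Set $I(0)=I(\infty)=0$ and
$$I(s)=\int_0^{1\vee(1/s)}\lambda(x,sx)\{sW_1(x)-W_2(sx)\}\,dx,\qquad0<s<\infty.$$
With $s=\tan\theta\in[0,\infty]$, define
$$Z(\theta)=I(s)-W_2(1)\int_{1\vee(1/s)}^\infty\lambda(x,1)\,dx-W_1(1)\int_1^{1\vee s}\lambda(1,y)\,dy.\tag{3}$$

For $L>0$, consider the continuous nondecreasing functions $b\ge0$ that, for some $s\in(0,1]$, are constant on $[2/s,\infty]$ and satisfy
$$\sqrt k\,|b(x)-(1\wedge sx)|\le L(sx)^{1/16},\qquad0\le x\le2/s.\tag{4}$$
Let $\mathcal C_n(L)$ consist of the corresponding sets $\{(x,y):y\le b(x)\}$ and their mirror images in the diagonal.

**Bias condition.** *For every $L>0$,*
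$$\lim_{n\to\infty}\ \sup_{C\in\mathcal C_n(L)}\sqrt k\,\Big|\frac nkP\Big(\frac knC\Big)-\Lambda(C)\Big|=0.$$

**Theorem.** *Let $P$ have uniform marginals and let (1) and (2) hold. Suppose that $\Lambda$ has a density which is continuous on $[0,\infty)^2\setminus\{(0,0)\}$, and that the bias condition holds. Then, as $n\to\infty$,*
$$\sqrt k\big(\hat\Phi(\theta)-\Phi(\theta)\big)\xrightarrow{d}W_\Lambda(C_\theta)+Z(\theta)$$
*in $D[0,\pi/2]$ with the supremum norm.*

Inequality (4) is inequality (12) of Einmahl, de Haan and Piterbarg (1998), read pointwise in $x$ since its right-hand side depends on $x$. Their Conditions 2a and 2b require the above limit over all boundaries that satisfy it. We require it only for those that are also continuous, monotone and eventually constant. Hence their conditions imply ours, and the Theorem contains their Theorem 2.

## 3 Proof of the Theorem

Call a sequence of processes $\zeta_n$ on a compact interval *equicontinuous* if, for every $\varepsilon>0$,
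$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbf P\Big\{\sup_{|s-t|\le\eta}|\zeta_n(s)-\zeta_n(t)|>\varepsilon\Big\}=0.$$
Besides textbook probability (Lindeberg's theorem, Doob's inequality, the portmanteau and continuous mapping theorems), we use two classical facts.

**(F1)** Finitely many sequences of bounded processes on compact intervals converge jointly in distribution, in the supremum norm, to limits with continuous paths if and only if each sequence is equicontinuous and the joint finite-dimensional distributions converge. See van der Vaart and Wellner (1996, Sections 1.4 and 1.5).

**(F2)** Let $\xi_1,\xi_2,\dots$ be i.i.d. uniform on $[0,1]$ and let (2) hold. Then
$$e_n(x)=\sqrt k\Big(\frac1k\#\{i\le n:\xi_i\le kx/n\}-x\Big)$$
converges in distribution to a standard Wiener process, in the supremum norm on every compact subinterval of $[0,\infty)$. See Resnick (2007, Theorem 9.1), applied to the variables $1/\xi_i$.

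Write $\kappa=k^{-1/2}$, $(U_i,V_i)=\frac nk(X_i,Y_i)$, and
$$N_n(A)=\frac1k\#\{i:(U_i,V_i)\in A\},\qquad\mu_n(A)=\frac nkP\Big(\frac knA\Big),\qquad\alpha_n=\sqrt k(N_n-\mu_n).$$
The measures $\Lambda$, $\mu_n$ and almost surely $N_n$ are concentrated on $(0,\infty)^2$, so we take all sets inside this quadrant.

### A.

We begin with $\theta\in[0,\pi/4]$ and use the slope $s=\tan\theta$ as parameter. For $s\ge0$ put
$$B_s=\{(x,y):y\le1\wedge sx\},\qquad\ell(s)=\lambda(1,s),\qquad\Psi(s)=\int_0^s\ell(t)\,\frac{dt}t.$$
Since $\lambda(x,y)=\ell(y/x)/x$, the substitution $t=y/x$ gives
$$\int_a^\infty\lambda(x,y)\,dx=\Psi(y/a),\qquad a,y>0.\tag{5}$$
Taking $a=y/s$ and integrating over $y\in(0,1]$, we get $\Psi(s)=\Lambda(B_s)\le1$. Thus $\Psi$ is finite and continuous, and the continuity of $\ell$ forces $\ell(0)=0$.

For $x>0$ let $H_j(x)=W_j(x)/x$ and
$$H_{1n}(x)=\frac{\alpha_n((0,x]\times(0,\infty))}x,\qquad H_{2n}(x)=\frac{\alpha_n((0,\infty)\times(0,x])}x.$$
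Write $H=(H_1,H_2)$ and $H_n=(H_{1n},H_{2n})$. Because $P$ has uniform marginals, the rescaled ranks are exactly
$$\hat U_i:=\frac nk\hat X_i=U_i\{1+\kappa H_{1n}(U_i)\},\qquad\hat V_i:=\frac nk\hat Y_i=V_i\{1+\kappa H_{2n}(V_i)\}.\tag{6}$$
For $s=\tan\theta\in[0,1]$ we have $\Phi(\theta)=\Psi(s)$ and
$$\hat\Phi(\theta)=\hat\Psi(s):=\frac1k\#\{i:\hat V_i\le1\wedge s\hat U_i\}.$$

Let $p(x)=1+x^{-3/4}$. For a pair $h=(h_1,h_2)$ of Borel functions on $(0,\infty)$, set
$$\|h\|=\max_{j=1,2}\ \sup_{x>0}|h_j(x)|/p(x).$$
If $\|h\|<\infty$, define $Jh(0)=0$ and
$$Jh(s)=\ell(s)\int_0^1\{h_1(y/s)-h_2(y)\}\,dy-h_2(1)\Psi(s),\qquad0<s\le1.$$
The function $p$ is decreasing, $\int_0^1p=5$ and $p(1)=2$. Hence the linear map $J$ satisfies
$$\sup_{0\le s\le1}|Jh(s)|\le M\|h\|,\qquad M=2+10\max_{[0,1]}\ell.\tag{7}$$
Also $Jh$ is continuous on $[0,1]$, because $\int_0^1h_1(y/s)\,dy=s\int_0^{1/s}h_1$ and $\ell(0)=\Psi(0)=0$.

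The aim of part A is the expansion
$$\sup_{0\le s\le1}\Big|\sqrt k\big(\hat\Psi(s)-\Psi(s)\big)-\alpha_n(B_s)-JH_n(s)\Big|\xrightarrow{\mathbf P}0.\tag{8}$$
Under a different bias assumption, this expansion is contained in Theorem 2 of Lhaut and Segers (2023).

### A.1.

We first collect the consequences of (F2). Let $T_n:(0,\infty)^2\to[0,\infty]$ be deterministic Borel functions. Then
$$\mu_n\{T_n\le s\}\to\Psi(s)\ \text{ for all }s\in[0,1]\quad\Longrightarrow\quad\big(\alpha_n\{T_n\le s\}\big)_{s\in[0,1]}\text{ is equicontinuous.}\tag{9}$$
Indeed, by the quantile transformation of the i.i.d. variables $T_n(U_i,V_i)$, this process has the same distribution as $s\mapsto e_n(\mu_n\{T_n\le s\})$. The time changes are monotone and $\Psi$ is continuous, so they converge to $\Psi$ uniformly. Now (F2) gives (9).

Take $T_n=y/x$ for $y\le1$ and $T_n=\infty$ otherwise. By (1) and (9), $s\mapsto\alpha_n(B_s)$ is equicontinuous. So is $s\mapsto\alpha_n(B_s^*)$, where $B_s^*$ is the mirror image of $B_s$.

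Next consider $H_{1n}$. Given the $U_i$ that exceed $x\le n/k$, the others are independent and uniform on $(0,x]$. Also $H_{1n}(x)=0$ for $x\ge n/k$. It follows that $H_{1n}$, and likewise $H_{2n}$, is a reverse martingale in $x$. Since $\mathrm EH_{jn}(a)^2\le1/a$, Doob's inequality gives $\mathrm E\sup_{x\ge a}H_{jn}(x)^2\le4/a$.

For $0<\eta<1$, apply this bound on $[1/\eta,\infty)$, where $p\ge1$, and on each interval $[2^{-m-1}\eta,2^{-m}\eta]$, where $p^{-2}\le(2^{-m}\eta)^{3/2}$. We obtain
$$\mathrm E\sup_{x\notin[\eta,1/\eta]}\Big(\frac{H_{jn}(x)}{p(x)}\Big)^2\le4\eta+\sum_{m\ge0}(2^{-m}\eta)^{3/2}\,\frac{4\cdot2^{m+1}}\eta\le32\sqrt\eta.\tag{10}$$
By (F2), $H_{jn}/p$ is equicontinuous on compact subintervals of $(0,\infty)$. Give it the value 0 at $0$ and at $\infty$. Then (10) shows that it is equicontinuous on $[0,\infty]$, identified with a compact interval through $\arctan$.

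Finally, let $A,A'$ be among the sets $B_s$, $B_s^*$ and the marginal strips. Then $\alpha_n(A)$ is a sum of independent centred variables bounded by $\kappa$, and by (1)
$$\mathrm{Cov}(\alpha_n(A),\alpha_n(A'))=\mu_n(A\cap A')-\frac kn\mu_n(A)\mu_n(A')\to\Lambda(A\cap A').$$
Lindeberg's theorem and (F1) yield
$$\big(\alpha_n(B_\cdot),\,\alpha_n(B^*_\cdot),\,H_n\big)\xrightarrow{d}\big(W_\Lambda(B_\cdot),\,W_\Lambda(B^*_\cdot),\,H\big),\tag{11}$$
with the supremum norm on $[0,1]$ for the first two components and $\|\cdot\|$ for the third. Moreover, almost surely each $H_j/p$ is continuous and tends to 0 at $0$ and at $\infty$.

### A.2.

We now prove the analogue of (8) in which $H_n$ is replaced by a fixed pair $h$. Call $h$ *smooth* if $h_1,h_2$ are continuously differentiable and, for some $K>0$,
$$|h_j(x)|+|xh_j'(x)|\le Kp(x),\qquad x>0,\ j=1,2.$$
Put $\delta=k^{-3/5}$, so that
$$\kappa\,p(\delta)\to0\qquad\text{and}\qquad\sqrt k\,\delta\to0.\tag{12}$$
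For smooth $h$ define, in imitation of (6) and with $n$ suppressed,
$$g_j(x)=x\{1+\kappa h_j(x\vee\delta)\},\qquad A_s=A_s(h)=\{(x,y):g_2(y)\le1\wedge sg_1(x)\}.$$
The function $g_j$ is continuous, $g_j(0)=0$, and $|g_j'(x)-1|\le K\kappa p(\delta)$ for $x\ne\delta$. Therefore
$$\sup_{x>0}|g_j(x)/x-1|\to0.\tag{13}$$
We take $n$ so large that $\delta<1/2$ and each $g_j$ is an increasing bijection of $[0,\infty)$ with $x/2\le g_j(x)\le2x$.

We claim that
$$\Delta_n(h):=\sup_{0\le s\le1}\Big|\sqrt k\big(N_n(A_s)-\Psi(s)\big)-\alpha_n(B_s)-Jh(s)\Big|\xrightarrow{\mathbf P}0.\tag{14}$$
Everything vanishes at $s=0$. For $0<s\le1$ write
$$\sqrt k\big(N_n(A_s)-\Psi(s)\big)=\sqrt k\big(\Lambda(A_s)-\Psi(s)\big)+\sqrt k\big(\mu_n(A_s)-\Lambda(A_s)\big)+\alpha_n(A_s).\tag{15}$$

*The first term tends to $Jh(s)$, uniformly in $s$.* Let $c=g_2^{-1}(1)\in[1/2,2]$. The horizontal section of $A_s$ at height $y$ is empty for $y>c$. For $y\le c$ it is $[a,\infty)$, where $a=g_1^{-1}(g_2(y)/s)$. The equation $sg_1(a)=g_2(y)$ says that
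$$\frac ya=s\rho,\qquad\rho:=\frac{1+\kappa h_1(a\vee\delta)}{1+\kappa h_2(y\vee\delta)}.$$
So by (5),
$$\Lambda(A_s)-\Psi(s)=\int_0^c\{\Psi(s\rho)-\Psi(s)\}\,dy+(c-1)\Psi(s).\tag{16}$$
By (13), $c\to1$, and hence $\sqrt k(c-1)=-c\,h_2(c)\to-h_2(1)$.

We have $1/4\le\rho\le4$, so $a\ge y/4$. By (13), $\rho\to1$ uniformly in $s$ and $y$. The mean value theorem gives
$$\sqrt k\{\Psi(s\rho)-\Psi(s)\}=\ell(\tau)\sqrt k\log\rho\tag{17}$$
for some $\tau$ between $s$ and $s\rho$. As $|\log(1+u)|\le2|u|$ for $u\ge-1/2$, the absolute value of (17) is at most $4Kp(y/4)\max_{[0,4]}\ell$. This bound is free of $n$ and $s$, and is integrable over $y\in(0,2)$.

Now fix $y$. Eventually $\delta<y/4$. The function $h_1$ is bounded on $[y/4,\infty)$, and the bound on $xh_1'(x)$ gives
$$|h_1(a)-h_1(y/s)|\le Kp(y/4)\,|\log\rho|\to0.$$
Since $\ell$ is uniformly continuous on $[0,4]$, it follows that (17) tends to $\ell(s)\{h_1(y/s)-h_2(y)\}$ uniformly in $s\in(0,1]$. Apply dominated convergence to the supremum over $s$ of the absolute difference. Together with (16) and $c\to1$, this proves the assertion.

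*The second term tends to 0, uniformly in $s$.* We have $A_s=\{y\le b(x)\}$ with $b(x)=g_2^{-1}(1\wedge sg_1(x))$. This function is continuous and nondecreasing, equals $c$ for $x\ge2/s$, and satisfies $b(x)\le4sx$. Note that $|g_j(u)-u|\le K\kappa(u+u^{1/4})$ and $sx^{1/4}\le(sx)^{1/4}$. So for $sx\le2$,
$$
\begin{aligned}
|b(x)-(1\wedge sx)|&\le|b(x)-g_2(b(x))|+s\,|g_1(x)-x|\\
&\le K\kappa\{5sx+3(sx)^{1/4}\}\le16K\kappa\,(sx)^{1/16}.
\end{aligned}
$$
Thus $A_s$ is the trace on $(0,\infty)^2$ of a set in $\mathcal C_n(16K)$, and the bias condition applies.

*The third term is $\alpha_n(B_s)+o_{\mathbf P}(1)$, uniformly in $s$.* We have $A_s=\{T_n\le s\}$, where $T_n=g_2(y)/g_1(x)$ for $y\le c$ and $T_n=\infty$ otherwise. The two preceding steps show that $\mu_n(A_s)\to\Psi(s)$. By (9), $\alpha_n(A_s)-\alpha_n(B_s)$ is equicontinuous, so it is enough to treat a fixed $s$.

Let $r>1$. By (13), for large $n$ both $A_s$ and $B_s$ contain $r^{-1}B_{s/r}$ and are contained in $rB_{rs}$. Hence, by (1),
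$$\limsup_{n\to\infty}\mathrm E\big(\alpha_n(A_s)-\alpha_n(B_s)\big)^2\le\limsup_{n\to\infty}\mu_n(A_s\triangle B_s)\le r\Psi(rs)-r^{-1}\Psi(s/r).$$
The right-hand side tends to 0 as $r\downarrow1$. This completes the proof of (14).

### A.3.

We deduce (8) from (14). Fix $\varepsilon>0$. The pairs $h$ for which both $h_j/p$ are continuous and vanish at $0$ and $\infty$ form a separable space under $\|\cdot\|$. The compactly supported smooth pairs are dense in this space, and $H$ belongs to it almost surely. So there is a finite set $\mathcal H$ of smooth pairs such that
$$\mathbf P\Big\{\min_{h\in\mathcal H}\|H-h\|<\varepsilon\Big\}>1-\varepsilon.$$
By (11) and the portmanteau theorem, the same inequality holds for $H_n$ when $n$ is large.

Suppose that $\|H_n-h\|<\varepsilon$ with $h\in\mathcal H$, and put
$$h^\pm=(h_1\pm\varepsilon p,\ h_2\mp\varepsilon p).$$
These pairs are smooth, because $|xp'(x)|\le p(x)$. Let $g_j^\pm$ be the corresponding functions from A.2. By (6), every observation with $U_i\wedge V_i\ge\delta$ satisfies
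$$g_1^-(U_i)\le\hat U_i\le g_1^+(U_i),\qquad g_2^+(V_i)\le\hat V_i\le g_2^-(V_i).$$
Writing $R_n=N_n\{x\wedge y<\delta\}$, we therefore have
$$N_n(A_s(h^-))-R_n\le\hat\Psi(s)\le N_n(A_s(h^+))+R_n,\qquad0\le s\le1.$$
Since $\|h^\pm-H_n\|\le2\varepsilon$, it follows from (7) that the supremum in (8) is at most
$$2M\varepsilon+\sqrt k\,R_n+\max_{h\in\mathcal H}\big(\Delta_n(h^+)\vee\Delta_n(h^-)\big).$$
By (12), $\mathrm E\sqrt kR_n\le2\sqrt k\,\delta\to0$. The maximum tends to 0 in probability by (14), because $\mathcal H$ is finite and does not depend on $n$. So the probability that the supremum in (8) exceeds $(2M+1)\varepsilon$ has upper limit at most $\varepsilon$. As $\varepsilon$ is arbitrary, (8) follows.

### B.

It remains to join the two halves of $[0,\pi/2]$. Let a star denote the object obtained by interchanging the coordinates; for instance $\ell^*(t)=\lambda(t,1)$ and $H^*=(H_2,H_1)$. The assumptions are symmetric, so the starred version of (8) holds too. By (7), (8) and (11),
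$$\sqrt k\big(\hat\Psi-\Psi,\ \hat\Psi^*-\Psi^*\big)\xrightarrow{d}\big(W_\Lambda(B_\cdot)+JH,\ W_\Lambda(B^*_\cdot)+J^*H^*\big)\tag{18}$$
in the supremum norm, and both limits have continuous paths.

For $f,f^*\in D[0,1]$ and $s=\tan\theta$, define
$$
\Gamma(f,f^*)(\theta)=
\begin{cases}
f(s),&0\le s\le1,\\[2pt]
f(1)+f^*(1-)-f^*\big((1/s)-\big),&1<s\le\infty,
\end{cases}
$$
where $f^*(0-):=f^*(0)$. The map $\Gamma$ is linear and bounded from $D[0,1]^2$ to $D[0,\pi/2]$. For $s>1$,
$$C_\theta\setminus C_{\pi/4}=\{x\le1,\ x<y\}\setminus\{x\le1,\ x<y/s\}.$$
Hence $\hat\Phi=\Gamma(\hat\Psi,\hat\Psi^*)$, $\Phi=\Gamma(\Psi,\Psi^*)$ and, almost surely, $W_\Lambda(C_\cdot)=\Gamma(W_\Lambda(B_\cdot),W_\Lambda(B^*_\cdot))$. By (18) and the continuous mapping theorem, we only have to check that $\Gamma(JH,J^*H^*)=Z$.

Homogeneity gives $\ell(s)=x\lambda(x,sx)$ and $\ell^*(1/s)=sx\lambda(x,sx)$. Using (5), its starred version, and the substitution $y=sx$ in $JH$, we find
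$$
\begin{aligned}
JH(s)&=I(s)-W_2(1)\int_{1/s}^\infty\lambda(x,1)\,dx,&&0\le s\le1,\\
J^*H^*(1/s)&=-I(s)-W_1(1)\int_s^\infty\lambda(1,y)\,dy,&&1\le s\le\infty.
\end{aligned}
$$
For $s\le1$ the first line is (3). For $s>1$ the terms $I(1)$ cancel in $JH(1)+J^*H^*(1)-J^*H^*(1/s)$, and what remains is again (3). The Theorem is proved. $\square$
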